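\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\bar\theta}

\title{Exceptional Reflections in Binary Householder Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

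\begin{document}

\maketitle

\begin{abstract}
Let $\Y=\HH\X$, where $\HH=\I-2\bu\bu^T$ is a Householder matrix and $\X$ is an $n\times p$ Bernoulli matrix. We determine, for every reflection, how many columns make this factorization unique up to permutation. A constant number suffices unless the nonzero entries of $\bu$ are proportional to $(2,-1,-1)$, $(1,1,-1,-1)$, $(1)$ or $(1,-1)$. For unbiased entries, these four exceptions have sharp thresholds at $\frac43\log_2n$, $2\log_2n$, $2\log_2n$ and $n$ columns. The threshold for determining the rows of $\X$ for all reflections at once is $2n/\log_2n$, and it is the same for products of $n^{o(1)}$ reflections. We also give an algorithm that recovers any fixed reflection exactly, up to permutation, from $O(1)$ random columns in linear expected time. For arbitrary $\Y$, deciding whether a factorization exists is NP-complete.
\end{abstract}

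\section{Introduction}

In binary Householder factorization, we are given $\Y\in\mathbb{R}^{n\times p}$ and look for a reflection $\HH=\I-2\bu\bu^T$ and a matrix $\X\in\{0,1\}^{n\times p}$ with $\Y=\HH\X$. Dash and Siripuram \cite{ds1} introduced this problem as the basic case of orthogonal dictionary learning, where products of a few reflections serve as fast transforms \cite{rusu}. We ask which reflections are hard to identify: how does the number of columns needed for a unique factorization depend on $\bu$?

Two guarantees are given in \cite{ds1}. The first, which also appears in \cite{ds3}, states that two distinct columns determine the factorization, and finds it by a search over $2^n$ binary vectors. The second concerns Bernoulli($\theta$) coefficients. It estimates $\bu$ to $l_\infty$ error $t$ from order $\log n/(t\theta c)^2$ columns, provided $c=\sum_iu_i\ne0$. The estimator was extended to non-binary coefficients in \cite{ds2}, assuming that $c$ grows faster than $n^{1/4}$.

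Factorizations with one binary factor and one unconstrained factor were studied by Slawski et al.\ \cite{slawski} and by Kueng and Tropp \cite{kueng}. Their methods look for binary vectors in a low-dimensional space spanned by the data. When $p\le n$, the row space of our $\Y$ is typically all of $\mathbb{R}^p$, so these methods do not apply. Aaronson and Nguyen \cite{aaronson} studied orthogonal matrices that map a non-negligible fraction of the hypercube into itself. Uniqueness in our problem involves orthogonal matrices that need to do so only on the $p$ observed columns.

Three observations motivate this work:
\begin{enumerate}
\item The two-column statement needs an additional hypothesis. Section \ref{sec:ex} gives a counterexample with six distinct columns.
\item The known polynomial-time guarantees are approximate, require a number of columns that grows with $n$, and exclude $c=0$.
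\item The works above leave open whether exact factorization requires exponential time.
\end{enumerate}

In this paper, we settle these points. We give conditions under which two columns do suffice, and under them we replace the $2^n$ search by $O(n)$ operations. Without any condition, the problem is NP-complete. In the Bernoulli model, we obtain exact recovery of every reflection, with a failure probability that decays exponentially in $p$, uniformly in $n$ and $\bu$. Our main result is a classification: competing factorizations disappear after $O(1)$ columns for all but four types of reflection, and we find the sharp threshold for each of the four. Finally, we allow the reflection to depend on $\X$. The threshold then equals that of coin weighing and pooled data \cite{erdos,alaoui,scarlett}.

\section{Problem Formulation}

We consider a deterministic model and a random model for $\X$.

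\subsection{Factorization for a General Binary Matrix}

Let $n\ge2$. For $\ba\neq0$, write $\HH_\ba=\I-2\ba\ba^T/\lVert\ba\rVert^2$. A \emph{factorization} of $\Y$ is a pair $(\HH,\X)$ with $\Y=\HH\X$, where $\HH=\HH_\bu$ for a unit vector $\bu$ and $\X$ is binary. Note that $\HH$ determines $\X=\HH\Y$. We denote the columns by $\bx_j$ and $\by_j$, the support of $\bu$ by $S$, and the all-ones vector by $\one$. We set $c=\one^T\bu$.

As usual in dictionary learning, the order of the atoms is ignored. Factorizations $(\HH,\X)$ and $(\HH',\X')$ are \emph{equivalent} if $\HH'\HH$ is a permutation matrix $\PP$, so that $\HH'=\HH\PP^T$ and $\X'=\PP\X$. The factorization is \emph{essentially unique} if all factorizations of $\Y$ are equivalent.

A vector is \emph{ternary} if its entries lie in $\{0,\pm1\}$, and \emph{flat} if it is a multiple of a ternary vector. A factorization is \emph{regular} if $\X^T\bu=-\Y^T\bu$ is not flat. In other words, $\HH$ moves some two columns through different nonzero distances.

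The data are exact, and the running times of our algorithms count arithmetic operations and comparisons.

\subsection{Factorization for a Bernoulli Matrix}

Here the entries of $\X$ are independent and equal $1$ with a fixed probability $\theta\in(0,1)$. We write
\[
\tb=1-\theta,\qquad \tau=\min(\theta,\tb),\qquad L=\ln(1/\theta),\qquad L'=\ln(1/\tb),\qquad h=\theta L+\tb L'.
\]
An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

We say that $\bu$ has \emph{type} $(v_1,\dots,v_k)$ if its nonzero entries, in some order, are proportional to $(v_1,\dots,v_k)$. It is \emph{exceptional} if it has one of the types
\[
(1),\qquad(1,-1),\qquad(2,-1,-1),\qquad(1,1,-1,-1).
\]
In the usual coordinates, these are directions of roots of $B_n$, $A_{n-1}$, $G_2$ and $F_4$, respectively.

\section{Main Results}

\subsection{Factorization for a General Binary Matrix}

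\begin{theorem}\label{thm:reg}
(\emph{Regular factorizations})
\begin{enumerate}
\item Algorithm \ref{alg:reg} lists all regular factorizations of any $\Y$ in $O(np^2)$ operations.
\item If $(\HH,\X)$ is regular, and either $c\ne0$ or $\bu$ has more than nine distinct entries, then it is the only factorization of $\Y$.
\item The same conclusion holds if $\X^T\bu$ has more than nine distinct entries.
\end{enumerate}
\end{theorem}

In particular, any two distinct nonzero columns suffice for almost every $\bu$, and recovery from them takes $O(n)$ operations. Factorizations that are not regular behave very differently.

\begin{theorem}\label{thm:np}
(\emph{Hardness}) Deciding whether a rational matrix $\Y$ has a factorization is NP-complete, even if one column of $\Y$ is constant and the others are binary. Under the Exponential Time Hypothesis, the problem has no $2^{o(n+p)}$-time algorithm.
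\end{theorem}

\subsection{Factorization for a Bernoulli Matrix}

In the next two theorems, $\bu$ is an arbitrary deterministic unit vector. The constants $C,\gamma>0$ depend only on $\theta$.

\begin{theorem}\label{thm:rec}
(\emph{Exact recovery}) For all $n$, $p$ and $\bu$, Algorithm \ref{alg:bern} returns a factorization equivalent to $(\HH,\X)$ with probability at least $1-Ce^{-\gamma p}$. Its expected number of operations is $O(np)$.
\end{theorem}

\begin{theorem}\label{thm:class}
(\emph{Classification})
\begin{enumerate}
\item If $\bu$ is not exceptional, the factorization is essentially unique with probability at least $1-Ce^{-\gamma p}$.
\item Suppose that $\bu$ has one of the following types, and define $\rho$ accordingly:
\[
\rho=\begin{cases}
\min\{\theta\max(L,L'),\,L'\}&\text{for type }(1),\\
3\theta\tb\,(\tb L+\theta L')&\text{for type }(2,-1,-1),\\
2\theta\tb\,(\theta^2+\tb^2)(L+L')&\text{for type }(1,1,-1,-1).
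\end{cases}
\]
Fix $\epsilon\in(0,1)$. Then whp the factorization is essentially unique if $p\ge(1+\epsilon)\ln n/\rho$, and whp it is not if $p\le(1-\epsilon)\ln n/\rho$.
\item If $\bu$ has type $(1,-1)$, then whp the factorization is essentially unique if $p\ge n$, and whp it is not if $p\le n-1$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:rec} and \ref{thm:class} answer different questions. Below the thresholds, inequivalent factorizations fit the data exactly. They even have equal likelihood, because $\Y$ determines the column sums of $\X$. Algorithm \ref{alg:bern} succeeds because it examines the candidates in a particular order.

Our last result allows the dictionary to be chosen after $\X$ is seen. The dictionary itself then cannot be identified for $p\le n-2$, since $\bu$ may be orthogonal to all the columns. The coefficients are identified much earlier.

\begin{theorem}\label{thm:unif}
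(\emph{All reflections at once}) Fix $\epsilon\in(0,1)$, and let $1\le m\le n^{o(1)}$.
\begin{enumerate}
\item If $p\ge(2+\epsilon)hn/\ln n$, then whp $\X$ has the following property. Whenever $\V\X=\V'\X'$, where $\V,\V'$ are products of at most $m$ Householder matrices and $\X'$ is binary, $\X'$ is a row permutation of $\X$.
\item If $\ln^2n\le p\le(2-\epsilon)hn/\ln n$, then whp this property fails, already with $\V,\V'$ single Householder matrices.
\end{enumerate}
\end{theorem}

Part 2 follows from the classical counting argument for coin weighing \cite{erdos}. The new content is part 1, in which every column of $\X'$ may differ from that of $\X$.

\section{Algorithms}

In a factorization, all rows of $\Y-\X$ are parallel. Algorithm \ref{alg:reg} guesses two entries of $\X$ in one row, which fixes the common slope in two columns. Every other row then has at most one possible completion. The idea of guessing a few binary entries and extending linearly also underlies \cite{slawski}.

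\begin{algorithm}[!ht]
\caption{Finding all regular factorizations of $\Y$}
\label{alg:reg}
\textbf{Input:} $\Y$\\
\textbf{Output:} all regular $(\HH,\X)$ with $\Y=\HH\X$
\begin{algorithmic}[1]
\State If $\Y$ is binary, stop. Otherwise choose $(i,j)$ with $Y_{ij}\notin\{0,1\}$
\For{$k=1,\dots,p$ with $k\ne j$, and for each $b,b'\in\{0,1\}$}
\State Set $r=(Y_{ik}-b')/(Y_{ij}-b)$. Skip this choice if $r\in\{0,\pm1\}$
\State Solve $\by_k-\bz'=r(\by_j-\bz)$ for binary $\bz,\bz'$, row by row. Skip this choice if there is no solution
\State Set $\ba=\by_j-\bz$. If $\HH_\ba\Y$ is binary and $\Y^T\ba$ is not flat, output $(\HH_\ba,\HH_\ba\Y)$
\EndFor
\end{algorithmic}
\end{algorithm}

Reflections of types $(1,-1)$ and $(1)$ never give regular factorizations, so Algorithm \ref{alg:bern} tests for them first.

\begin{algorithm}[!ht]
\caption{Finding $\HH,\X$ in the Bernoulli model}
\label{alg:bern}
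\textbf{Input:} $\Y$\\
\textbf{Output:} $\HH,\X$
\begin{algorithmic}[1]
\State If $\Y$ is binary, return $(\HH_\ba,\HH_\ba\Y)$ with $\ba=\be_1-\be_2$
\State If negating a single row $i$ makes $\Y$ binary, return $(\HH_\ba,\HH_\ba\Y)$ with $\ba=\be_i$
\State Otherwise run Algorithm \ref{alg:reg} until its first output and return that. Report failure if there is none
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark} Neither algorithm needs $\theta$ or an initial estimate. Both test exact equalities, and we make no claim about noisy data.

\section{Examples}\label{sec:ex}

Let $\ba=(2,-1,-1,0)^T$ and $\ba'=(1,1,1,-3)^T$. Then
\[
\HH_\ba\begin{bmatrix}1&0&0&0&1&1\\0&1&0&1&0&1\\0&0&1&1&1&0\\1&1&1&0&0&0\end{bmatrix}
=\frac13\begin{bmatrix}-1&2&2&4&1&1\\2&2&-1&1&1&4\\2&-1&2&1&4&1\\3&3&3&0&0&0\end{bmatrix}
=\HH_{\ba'}\begin{bmatrix}0&1&1&1&0&0\\1&1&0&0&0&1\\1&0&1&0&1&0\\0&0&0&1&1&1\end{bmatrix}.
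\]
The two binary matrices have full row rank, distinct columns, and no row in common. Thus Theorem 1 of \cite{ds1} does not hold for all reflections.

The example also shows the mechanism behind Theorem \ref{thm:class}. The second factorization uses the fourth row, which the first reflection leaves untouched. A tall random matrix supplies such rows until $p$ is of order $\log n$. For $\theta=1/2$, the number of columns needed for essential uniqueness is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
type of $\bu$&not exceptional&$(2,-1,-1)$&$(1,1,-1,-1)$&$(1)$&$(1,-1)$\\\hline
columns&$O(1)$&$\sim\frac43\log_2n$&$\sim2\log_2n$&$\sim2\log_2n$&$n$
\end{tabular}
\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

For a factorization $(\HH,\X)$ we set $\bw=-2\X^T\bu$, so that $\Y=\X+\bu\bw^T$. The \emph{weight} of a binary vector is its number of ones. The weight of $\bx_j$ equals $\lVert\by_j\rVert^2$, so it is the same in all factorizations.

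\subsection{Proof of Theorem \ref{thm:reg}}

\begin{lemma}\label{lem:two}
Let $(\HH_\bu,\X)$ and $(\HH_{\bu'},\X')$ be different factorizations of $\Y$.
\begin{enumerate}
\item The vector $\bw$ has at most nine distinct entries.
\item If $\bw$ is not flat, then $\one^T\bu=\one^T\bu'=0$, and $\bu$ has at most nine distinct entries.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $\bu,\bu'$ are linearly independent. The matrix
\[
\D=\X'-\X=\bu\bw^T-\bu'\bw'^T
\]
is ternary and has zero column sums. Choose two rows on which $[\bu\ \bu']$ is nonsingular. Then $\bw^T$ is a linear combination of these two rows of $\D$. A linear combination of two ternary vectors has at most nine distinct entries, which proves part 1.

Now suppose that $\bw$ is not flat; in particular $\bw\ne0$. If $\bw'=\lambda\bw$, then $\D=(\bu-\lambda\bu')\bw^T$ has a nonzero row, and so $\bw$ is flat. Hence $\bw,\bw'$ are independent. It follows that $\bu$ and $\bu'$ are linear combinations of two columns of $\D$, which proves part 2.
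\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Parts 2 and 3 follow from Lemma \ref{lem:two}. For part 1, note that every output is a regular factorization, by the test in step 5.

Conversely, let $(\HH,\X)$ be regular. Then $\Y$ is not binary, since otherwise $\bu\bw^T$ would be ternary. The entry chosen in step 1 satisfies $u_iw_j\ne0$. By regularity, some $k$ has $|w_k|\notin\{0,|w_j|\}$. For any such $k$, the choice $(b,b')=(X_{ij},X_{ik})$ gives $r=w_k/w_j\notin\{0,\pm1\}$.

The pair $(\bx_j,\bx_k)$ solves the equation in step 4. A second solution would give $\delta'=r\delta$ for some $\delta,\delta'\in\{0,\pm1\}$, not both zero, which is impossible. So $\ba=w_j\bu$, and $(\HH,\X)$ is output. There are fewer than $4p$ choices, and each costs $O(np)$ operations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:np}}

\begin{proof}
A binary $\Y$ always has a factorization, with $\HH$ a transposition. For any other $\Y$, the matrix $\X$ is a certificate: take a nonzero column $\ba$ of $\Y-\X$ and test whether $\HH_\ba\X=\Y$. So the problem is in NP.

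We reduce from positive 1-in-3 SAT. An instance consists of $N$ binary variables and a list of three-element sets of variables. It asks for an assignment with exactly one $1$ in each set. This problem is NP-complete, by a linear-size reduction from 3-SAT \cite{schaefer}. Let $\A$ have the indicator vectors of the sets as its columns, padded with $8N$ zero rows. Put
\[
n=9N,\qquad \by=\tfrac13\one,\qquad \Y=[\,\by\ \ \A\,].
\]
Then $\lVert\by\rVert^2=N$ and $\A^T\by=\one$.

Given a satisfying assignment, use the padding to extend it to a binary vector $\bx$ of weight $N$. The reflection $\HH_{\by-\bx}$ sends $\bx$ to $\by$. It fixes the columns of $\A$, because $\A^T(\by-\bx)=0$. So $\Y$ has a factorization.

Conversely, suppose $\Y=\HH\X$. The first column $\bx$ of $\X$ has weight $N$. Hence $\ba=\by-\bx$ takes both values $1/3$ and $-2/3$, and $\HH=\HH_\ba$. Every other column of $\Y-\X$ is a ternary multiple of $\ba$, and is therefore zero. Thus $\HH\A=\A$, which gives $\A^T\ba=0$ and $\A^T\bx=\one$. So the instance is satisfiable.

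The quantity $n+p$ is linear in the size of the original 3-SAT formula. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time subexponential in its number of variables plus clauses \cite{ipz}. This gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rec}}

The \emph{pattern} of a column is its restriction to $S$. Call $\X$ \emph{rich} if one of the following holds:
\begin{itemize}
\item $|S|\le8$ and every pattern in $\{0,1\}^S$ occurs;
\item $|S|\ge9$ and $\X^T\bu$ has at least ten distinct entries.
\end{itemize}

\begin{lemma}\label{lem:rich}
Draw Bernoulli columns one at a time, and let $N$ be the number drawn when the matrix first becomes rich. Then $\mathbb{P}(N>p)\le Ce^{-\gamma p}$. If $\X$ is rich and $\bu$ is not of type $(1)$ or $(1,-1)$, then $(\HH,\X)$ is regular.
\end{lemma}

\begin{proof}
If $|S|\le8$, then $\mathbb{P}(N>p)\le2^8(1-\tau^8)^p$.

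Let $|S|\ge9$, and condition on all but nine entries in $S$ of a column $\bx$. Then $\bu^T\bx$ can take at least ten values: start from its minimum and flip the nine entries one at a time. So $\bu^T\bx$ avoids any given set of nine values with probability at least $\tau^9$. Hence $N$ is dominated by a sum of ten independent geometric variables with parameter $\tau^9$, and the tail bound follows.

A flat vector has at most three distinct entries, so regularity is clear for $|S|\ge9$. Suppose that all patterns occur and $\X^T\bu$ is flat. The patterns of weight one show that the nonzero entries of $\bu$ have equal magnitude. Those of weight two show that no two have the same sign. So $\bu$ has type $(1)$ or $(1,-1)$.
\end{proof}

\begin{lemma}\label{lem:form}
Suppose that $\X$ is rich, $\bu$ is not of type $(1,-1)$, and $(\HH',\X')$ is a factorization inequivalent to $(\HH,\X)$. Then $|S|\le8$, and
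\[
\HH'=\HH_\ba,\qquad \X'=\Y-\ba\bt^T,
\]
where $\bt$ and the restriction $\ba_{S^c}$ are nonzero ternary vectors. In particular, $(\HH',\X')$ is not regular.
\end{lemma}

\begin{proof}
Lemma \ref{lem:two} gives $|S|\le8$, so all patterns occur. Write $\HH'=\HH_{\bu'}$, and suppose that $\bu'$ is supported in $S$. Then $\HH'\HH$ acts only on the coordinates in $S$, and it maps each pattern $\be_l$ to a binary unit vector. So it is a permutation matrix, contrary to assumption.

Hence $u_i'\ne0$ for some $i\notin S$. Put $\ba=\bu'/u'_i$ and $\bt=u_i'\bw'$, so that $\Y-\X'=\ba\bt^T$. Outside $S$, the rows of $\Y$ are binary, so those of $\ba\bt^T$ are ternary. In particular, $\bt$ is ternary.

If $\bt=0$, then $\Y$ is binary. The argument of the first paragraph then shows that $\HH$ is a permutation matrix, so $\bu$ has type $(1,-1)$. Thus $\bt\ne0$, and $\ba_{S^c}$ is ternary as well.
\end{proof}

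\begin{proof}[Proof of Theorem \ref{thm:rec}]
For type $(1,-1)$, step 1 returns a transposition, which gives an equivalent factorization. If $\bu=\pm\be_i$, step 2 returns $(\HH,\X)$ unless row $i$ of $\X$ is zero, which has probability $\tb^p$. Both steps cost $O(np)$.

For any other $\bu$, suppose that $\X$ is rich, so that $(\HH,\X)$ is regular. Then $\Y$ is not binary. Step 2 does not apply either, by part 2 of Lemma \ref{lem:two}, since $\one^T\be_i\ne0$. So step 3 returns a regular factorization, which is equivalent to $(\HH,\X)$ by Lemma \ref{lem:form}.

When $N\le p$, some $k\le N$ has $|w_k|\notin\{0,|w_j|\}$, and Algorithm \ref{alg:reg} produces an output by that value of $k$. The cost is therefore $O(npN)$ in all cases, and $\mathbb{E}N=O(1)$ by Lemma \ref{lem:rich}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}

\begin{proof}[Proof of part 1]
By Lemma \ref{lem:rich}, it suffices to show that if $\X$ is rich and an inequivalent factorization exists, then $\bu$ is exceptional. Assume that $\bu$ is not of type $(1)$ or $(1,-1)$. Then $(\HH,\X)$ is regular, so $c=0$ by Lemma \ref{lem:two}. Consequently $|S|\ge3$.

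Take $\ba$ from Lemma \ref{lem:form}, and restrict $\HH$ and $\ba$ to $S$. Since all patterns occur,
\begin{equation}\label{eq:star}
\text{for every }\bx\in\{0,1\}^S\text{ there is }t\in\{0,\pm1\}\text{ such that }\HH\bx-t\ba\text{ is binary.}
\end{equation}
No column of $\HH$ is integral. Indeed, $\HH\be_l-\be_l$ is a nonzero multiple of $\bu$, so $\HH\be_l=\pm\be_k$ would force $|S|\le2$. Working modulo $\mathbb{Z}^S$, we conclude from \eqref{eq:star} that $\ba\not\equiv0$ and that every column of $\HH$ is congruent to $\ba$ or $-\ba$.

As $|S|\ge3$, two columns $k,l$ have the same sign here. Applying \eqref{eq:star} to $\be_k+\be_l$ shows that $2\ba$ is congruent to $0$ or $\pm\ba$. Therefore $d\ba\equiv0$ for $d=2$ or $d=3$, and $d\HH$ is an integer matrix.

Put $\nu_k=2du_k^2=d(1-H_{kk})$ for $k\in S$. These are at least three positive integers with sum $2d$. For $k\ne l$, the product $\nu_k\nu_l=(dH_{kl})^2$ is a perfect square. The only such partitions are
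\[
4=1+1+1+1,\qquad 6=4+1+1,\qquad 6=2+2+2,\qquad 6=1+1+1+1+1+1.
\]
The condition $c=0$ rules out the third. The others give the types $(1,1,-1,-1)$, $(2,-1,-1)$ and $(1,1,1,-1,-1,-1)$.

In the last case, the patterns $(0,1,1,0,0,0)$ and $(1,0,0,1,1,0)$ have images with first coordinates $-2/3$ and $4/3$. Both are congruent to $1/3$ modulo $1$, so they require the same $t$ in \eqref{eq:star}. They differ by $2$, which contradicts \eqref{eq:star}.
\end{proof}

Part 2 uses a standard second moment estimate for random subset sums.

\begin{lemma}\label{lem:sum}
Fix $\delta,K>0$. Consider at least $n^\delta$ independent random vectors in $\mathbb{Z}^q$, where $q\le K\ln n$. Suppose their coordinates are independent, each distributed as the difference of two independent Bernoulli($\theta$) variables. Then for every sufficiently large constant $k$ and every $\bb\in\mathbb{Z}^q$ with $\lVert\bb\rVert_\infty\le2$, whp some $k$ of the vectors sum to $\bb$. The convergence is uniform in $q$ and $\bb$.
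\end{lemma}

\begin{proof}
Let $\Sigma_k$ be a sum of $k$ independent copies of one coordinate. Put
\[
M_k=\max_b\mathbb{P}(\Sigma_k=b),\qquad m_k=\min_{|b|\le2}\mathbb{P}(\Sigma_k=b),
\]
where $b$ ranges over integers. By the local limit theorem, both are asymptotic to $(4\pi\theta\tb k)^{-1/2}$. So as $k\to\infty$, the ratio $M_{k-l}/m_k$ is $1+o(1)$ for $l\le\sqrt k$ and $O(\sqrt k)$ for all $l\le k$. For large $k$ we therefore have
\[
M_{k-l}/m_k\le e^{\delta l/(2K)}\qquad(1\le l\le k).
\]

Form $k$ disjoint groups of $N_0=\lfloor n^\delta/k\rfloor$ vectors. Let $Z$ count the selections of one vector per group that sum to $\bb$. Each selection succeeds with the same probability, which is at least $m_k^q$. Disjoint selections are independent. If two selections share exactly $l$ vectors, the second succeeds with probability at most $M_{k-l}^q$ given the first. Hence
\[
\frac{\mathbb{E}Z^2}{(\mathbb{E}Z)^2}\le1+\sum_{l=1}^k\binom klN_0^{-l}\Big(\frac{M_{k-l}}{m_k}\Big)^q\le1+\sum_{l=1}^k\binom kl\Big(\frac{n^{\delta/2}}{N_0}\Big)^l=1+o(1).
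\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of part 2]
An inequivalent factorization remains one when columns are deleted. So we may assume that $p$ equals $(1\pm\epsilon)\ln n/\rho$, suitably rounded. Then whp $\X$ is rich, and the frequency of each pattern is within $o(1)$ of its probability. We condition on rows indexed by $S$ that have these properties.

\smallskip\noindent\emph{A criterion.} By Lemma \ref{lem:form}, an inequivalent factorization comes from a pair $(\ba,\bt)$ with $\bt$ and $\ba_{S^c}$ nonzero and ternary. We may change the signs of $\ba$ and $\bt$ together. The pair $(\HH_\ba,\Y-\ba\bt^T)$ is a factorization exactly when
\begin{enumerate}
\item[(I)] $\Y-\ba\bt^T$ is binary;
\item[(II)] $t_j\one^T\ba=cw_j$ whenever $t_j\ne0$;
\item[(III)] $\ba^T\by_j=0$ whenever $t_j=0$.
\end{enumerate}
To see (II), note that for $t_j=\pm1$ we have $\HH_\ba\by_j=\by_j-t_j\ba$ if and only if $\lVert\by_j-t_j\ba\rVert=\lVert\by_j\rVert$. Given (I), this says that $\by_j-t_j\ba$ and $\bx_j=\by_j-w_j\bu$ have equal weights.

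Call a row of $\X$ outside $S$ \emph{positive} if it stays binary when $\bt^T$ is subtracted, and \emph{negative} if it stays binary when $\bt^T$ is added. Outside $S$, condition (I) says that $a_i=1$ only on positive rows and $a_i=-1$ only on negative rows. If $\bt$ has $p_+$ entries $1$ and $p_-$ entries $-1$, then
\begin{equation}\label{eq:rates}
\mathbb{P}(\text{positive})=e^{-(p_+L+p_-L')},\qquad\mathbb{P}(\text{negative})=e^{-(p_-L+p_+L')}.
\end{equation}
These events are disjoint and depend only on the columns with $t_j\ne0$. We now list the possible pairs $(\ba_S,\bt)$. In each case there are boundedly many, and they are determined by the rows in $S$.

\smallskip\noindent\emph{Type $(2,-1,-1)$.} The patterns of weight zero and three are fixed by $\HH$. Those of weight one map to the three permutations of $(2,2,-1)/3$. Those of weight two map to the three permutations of $(1,1,4)/3$. Up to sign, (I) therefore forces $\ba_S=(1,1,1)/3$, with $t_j=-1$ on weight one, $t_j=1$ on weight two, and $t_j=0$ otherwise.

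Condition (II) reads $\sum_{i\notin S}a_i=-1$, so a negative row is needed. We have $p_-\sim3\theta\tb^2p$ and $p_+\sim3\theta^2\tb p$. By \eqref{eq:rates}, a row is negative with probability $e^{-(\rho+o(1))p}$. It is positive with probability at least $e^{-(\rho+o(1))p}$, because $(\tb-\theta)(L-L')\ge0$.

\smallskip\noindent\emph{Type $(1,1,-1,-1)$.} Patterns of even weight map to binary patterns of even weight. Those of weight one map to the four vectors $\frac12\one-\be_k$, and those of weight three to the four vectors $\frac12\one+\be_k$. So (I) holds on $S$ exactly when $\ba_S\in\{\pm\frac12\}^4$, $t_j=0$ on even patterns, and $t_j=\pm\operatorname{sign}(a_k)$ when the image is $\frac12\one\pm\be_k$.

Up to sign, $\ba_S$ has $l\ge2$ positive entries. Then (II) reads $\sum_{i\notin S}a_i=2-l\le0$. Since $\ba_{S^c}\ne0$, a negative row is needed. With $A=\theta\tb^3$ and $B=\theta^3\tb$, we have
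\[
p_-\sim(lA+(4-l)B)p,\qquad p_+\sim(lB+(4-l)A)p.
\]
Thus a row is negative with probability $e^{-(\rho_l+o(1))p}$, where
\[
\rho_l=2(A+B)(L+L')+(l-2)(A-B)(L-L')\ge\rho_2=\rho.
\]
For $l=2$, both probabilities in \eqref{eq:rates} are $e^{-(\rho+o(1))p}$.

\smallskip\noindent\emph{Type $(1)$.} Let $\bu=\be_1$, so that $cw_j=-2X_{1j}$. Condition (I) requires $t_j\ne0$ when $X_{1j}=1$. Up to sign, (II) then forces $t_j=-X_{1j}$ for all $j$ and $\one^T\ba=2$. By (I), $a_1\in\{1,2\}$.

If some $a_i$ outside $S$ equals $-1$, then another equals $1$, so both a positive and a negative row are needed. Their probabilities are $e^{-(\theta L'+o(1))p}$ and $e^{-(\theta L+o(1))p}$. Otherwise $\ba=\be_1+\be_i$ for some $i\ne1$. Then (I)--(III) hold exactly when row $i$ is zero, which has probability $e^{-L'p}$.

\smallskip\noindent\emph{Above the threshold.} In every case, an inequivalent factorization needs a row of one of boundedly many kinds, each of probability at most $e^{-(\rho+o(1))p}=n^{-1-\epsilon+o(1)}$. Whp there is no such row.

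\smallskip\noindent\emph{Below the threshold.} First suppose that $\bu=\be_1$ and $\rho=L'$. Whp some row $i\neq1$ is zero, and $\ba=\be_1+\be_i$ gives a factorization. It is inequivalent, since $\HH_\ba\HH\be_i=-\be_1$.

In the remaining cases, take $\ba_S$ to be $(1,1,1)/3$, $(1,1,-1,-1)/2$ or $(2)$ according to the type, with $\bt$ as above. Both probabilities in \eqref{eq:rates} are then at least $n^{-1+\epsilon-o(1)}$. Reveal the columns with $t_j\ne0$. Whp there are more than $2n^{\epsilon/2}$ positive rows and more than $2n^{\epsilon/2}$ negative rows.

For type $(2,-1,-1)$, set aside one negative row, reveal it fully, and give it $a_i=-1$. In all three cases, form $\lceil n^{\epsilon/2}\rceil$ disjoint pairs from the remaining rows, each consisting of a positive and a negative row. For any selection of pairs, put $a_i=1$ on their positive rows, $a_i=-1$ on their negative rows, and $a_i=0$ on all unassigned rows. Then (I) and (II) hold.

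On a column with $t_j=0$, the rows in $S$ and the row set aside contribute an integer of magnitude at most $2$ to $\ba^T\by_j$. On these columns, the differences of the paired rows are distributed as in Lemma \ref{lem:sum}. So whp some selection of $k$ pairs also satisfies (III), where we may take $k\ge5$.

The resulting factorization is inequivalent. A permutation matrix $\PP=\HH_\ba\HH$ would have $\operatorname{rank}(\PP-\I)\le2$, and so would move at most four coordinates. Then $\HH_\ba=\PP\HH$ would act on at most eight coordinates, whereas $\ba$ has at least ten nonzero entries.
\end{proof}

\begin{proof}[Proof of part 3]
By monotonicity it suffices to treat $p=n-1$ and $p=n$. Here $\Y$ is itself a Bernoulli matrix. If $p=n-1$, choose $\ba\ne0$ orthogonal to its columns. Then $(\HH_\ba,\Y)$ is a factorization. It is equivalent to $(\HH,\X)$ only if $\HH_\ba$ is a transposition. That requires two equal rows in $\Y$, and whp there are none.

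If $p=n$, then $\X$ is invertible whp, by Koml\'os's theorem on square matrices with i.i.d.\ non-constant entries \cite{komlos}. By Theorem \ref{thm:unif}, proved independently below, whp every factorization has $\X'=\PP\X$ for a permutation matrix $\PP$. Then $\HH'\HH\X=\PP\X$, and so $\HH'\HH=\PP$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}

We need two bounds for a single column. The second is an inequality of Hal\'asz type, and its proof is the known argument through H\"older's inequality; see \cite{halasz,fjz}.

\begin{lemma}\label{lem:anti}
Let $\bx$ have independent Bernoulli($\theta$) entries.
\begin{enumerate}
\item If $\W$ is orthogonal and not a permutation matrix, then $\mathbb{P}(\W\bx\text{ is binary})\le1-\tau^2$.
\item Let $\A$ be an integer matrix with $k$ columns whose rows contain $N$ disjoint nonsingular $k\times k$ blocks. Then $\mathbb{P}(\A^T\bx=\bb)\le(C_\theta/\sqrt N)^k$ for every $\bb$.
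\end{enumerate}
\end{lemma}

\begin{proof}
Some entry $W_{il}$ lies outside $\{0,1\}$. So on the cube, $(\W\bx)_i^2-(\W\bx)_i$ agrees with a nonzero multilinear polynomial of degree at most two. Fix all variables outside a monomial of top degree. The polynomial is still nonzero at some setting of the remaining variables, of which there are at most two. This proves part 1.

For part 2, let $\phi(\xi)=\tb+\theta e^{2\pi\mathrm{i}\xi}$, and let $\A_i$ be the rows of $\A$. Fourier inversion and H\"older's inequality give
\[
\mathbb{P}(\A^T\bx=\bb)\le\int_{[0,1]^k}\prod_i|\phi(\A_i\xi)|\,d\xi\le\prod_{\text{blocks }Q}\Big(\int_{[0,1]^k}\prod_{i\in Q}|\phi(\A_i\xi)|^Nd\xi\Big)^{1/N}=\Big(\int_0^1|\phi|^N\Big)^k.
\]
The last step holds because a nonsingular integer matrix preserves the uniform measure on the torus. Since $|\phi(\xi)|^2=1-4\theta\tb\sin^2\pi\xi$, the last integral is at most $C_\theta/\sqrt N$.
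\end{proof}

\begin{proof}[Proof of part 1]
\emph{Reduction to a few columns.} Suppose that $\V\X=\V'\X'$ and $\X'$ is not a row permutation of $\X$. The two matrices have the same Gram matrix. Their difference $\D=\X'-\X=(\V'^T\V-\I)\X$ has rank $r$ with $1\le r\le2m$. Let $U$ be its column space and $\Pi$ the orthogonal projection onto $U$.

Since $(\I-\Pi)\X=(\I-\Pi)\X'$, the matrices $\Pi\X$ and $\Pi\X'$ have the same Gram matrix. So there is an orthogonal $\W$ that fixes $U^\perp$ pointwise and satisfies $\W\X=\X'$. It is not a permutation matrix. The matrix $\W-\I$ has rank $r$ and vanishes on $U^\perp$, so its row space is $U$.

Choose a set $J$ of $r$ columns such that $\D_J$ is a basis of $U$. From $\D_J=(\W-\I)\Pi\X_J$ we see that $\Pi\X_J$ is also a basis of $U$. Hence $\X_J$ and $\X_J'$ determine $\W$. We take a union bound over $J$ and, given $\X_J$, over the choices of $\X'_J$ that define such a $\W$. For each choice, $\W$ must map each of the other $p-r$ independent columns to a binary vector.

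\smallskip\noindent\emph{Removing sparse vectors.} Let $s=\lfloor n/(m^2\ln^4n)\rfloor=n^{1-o(1)}$. Start with $T=\emptyset$. While some vector of $U$ has between $1$ and $s-1$ nonzero entries outside $T$, add those coordinates to $T$. Each step lowers the dimension of the restriction $U|_{T^c}$. We end with $|T|\le rs$, and every nonzero vector of $U|_{T^c}$ has at least $s$ nonzero entries. Let $k=\dim U|_{T^c}$. Let $\A$ be a basis of this space, obtained by restricting $k$ columns of $\D_J$ to $T^c$.

\smallskip\noindent\emph{Counting.} Each column of $\X'$ has the same weight as the corresponding column of $\X$. If $p\le n$, then whp all these weights are $(\theta+o(1))n$, and we restrict the union bound to such $\X_J$. Each column of $\X'_J$ then has at most $M=e^{(h+o(1))n}$ possibilities. If $p>n$, we use $M=2^n$. In both cases, for some $\delta=\delta(\epsilon)>0$ and large $n$,
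\begin{equation}\label{eq:M}
\ln M\le(\tfrac12-\delta)\,p\ln n.
\end{equation}

Fix $r$ and $k$. There are at most $p^r$ choices of $J$, at most $(n+1)^{rs}$ choices of $T$, and at most $2^{r^2s}$ choices for the rows of $\X'_J$ in $T$. There are at most $2^rM^k$ choices for the columns that form $\A$. On $T^c$, every other column of $\D_J$ is a ternary vector in the span of $\A$. It is determined by $k$ of its entries, so it has at most $3^k$ possibilities. Since $p$ is at least of order $n/\ln n$, the total is at most $e^{o(p)}M^k$.

\smallskip\noindent\emph{The union bound.} By part 1 of Lemma \ref{lem:anti}, the choices with $k=0$ contribute at most $e^{o(p)}(1-\tau^2)^{p-r}$.

Let $k\ge1$. Choose $k$ rows of $\W-\I$ whose restrictions to $T^c$ form a basis of $U|_{T^c}$. If $\bx$ and $\W\bx$ are binary, these $k$ entries of $(\W-\I)\bx$ lie in $\{0,\pm1\}$. Given $\bx_T$, this leaves at most $3^k$ values for $\A^T\bx_{T^c}$.

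Deleting fewer than $s$ rows does not lower the rank of $\A$. So we can greedily extract $N=\lfloor s/k\rfloor=n^{1-o(1)}$ disjoint nonsingular blocks. Part 2 of Lemma \ref{lem:anti} gives
\[
\mathbb{P}(\W\bx\text{ is binary})\le(3C_\theta/\sqrt N)^k=n^{-(1/2-o(1))k}.
\]
By \eqref{eq:M}, these choices contribute at most
\[
e^{o(p)}\Big(Mn^{-(1/2-o(1))(p-r)}\Big)^k\le e^{o(p)}\,n^{-\delta pk/2}.
\]
All the estimates are uniform in $k\le r\le2m$, and their sum tends to zero.
\end{proof}

\begin{proof}[Proof of part 2]
Condition on $\bx_2,\dots,\bx_p$, and let $\Phi(\bx)=(\one^T\bx,\bx_2^T\bx,\dots,\bx_p^T\bx)$. By Hoeffding's inequality, whp each coordinate of $\Phi(\bx_1)$ is within $\sqrt n\ln n$ of its mean. This box contains at most
\[
(2\sqrt n\ln n+1)^p\le e^{(1-\epsilon/2+o(1))hn}
\]
integer points. A binary vector mapped into the box has weight $(\theta+o(1))n$, and so has probability $e^{-(h+o(1))n}$. Hence those that are alone in their fibre under $\Phi$ have total probability $o(1)$.

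So whp there is a binary $\bx_1'\ne\bx_1$ with $\Phi(\bx'_1)=\Phi(\bx_1)$. The reflection $\W=\HH_{\bx_1-\bx_1'}$ exchanges $\bx_1$ and $\bx_1'$ and fixes the other columns. Thus $\W\X$ is binary. Since $p\ge\ln^2n$, the rows of $[\bx_2\ \cdots\ \bx_p]$ are distinct whp, and then $\W\X$ is not a row permutation of $\X$.

Finally, let $\HH$ be any transposition. Then $\HH\W\HH$ is a Householder matrix, and
\[
\HH\X=(\HH\W\HH)(\HH\W\X).
\]
The matrix $\HH\W\X$ is binary and is not a row permutation of $\X$.
\end{proof}

\end{document}
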